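# The separating capacity of a ball in multi-instance classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-instance learning; Spherical separation; Storage capacity; Tempotron; Stable algorithms

**Abstract.** Bags of $K$ independent standard Gaussian instances in $d$-space are given independent fair labels. A ball separates them if it meets every positive bag and no negative one. We prove that, when $d\to\infty$ and then $K\to\infty$, separability is lost at
$$\log_2\Big(\tfrac e2\sqrt{\pi\ln K}\,\ln\ln K\Big)+o(1)$$
bags per dimension, for balls and for halfspaces alike. The leading term had been predicted by non-rigorous methods for the tempotron. For large $K$, one linear program finds a separator up to an absolute constant number of bags per dimension. Beyond another absolute constant, every training rule that is stable under resampling of the bags fails with high probability.

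## 1. Introduction

In multi-instance classification a label is attached to a finite set of feature vectors, called a bag. The model was introduced for drug activity prediction [3], where a molecule is active if one of its conformations is. Plastria, Carrizosa and Gordillo [18] label a bag positive when it meets an open ball. They show that a ball of maximal margin is generated by $d+2$ active instances, and they search the resulting finite set of candidates. They also report that most real databases admit no separating ball, while their Gaussian databases become easier to separate as $d$ grows.

This raises the question of how many bags a ball can separate when the labels mean nothing. Below that number, a perfect fit is no evidence that the ball has found anything. For single instances the answer is Cover's theorem [2]: separability is lost at two objects per dimension. For bags of size $K$ the feasible set is a union of exponentially many polyhedra, and Cover's count does not apply.

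The only rigorous upper bound we know is $O(\log K)$ bags per dimension, from the VC bound of Sabato and Tishby [20]. There is also a prediction from neuroscience. The tempotron [8] is a model neuron that fires when the maximum over time of a linear score exceeds a threshold. Rubin, Monasson and Sompolinsky [19] argued, by statistical mechanics and extreme value theory, that its capacity grows like $\ln\ln K/(2\ln2)$, where $K$ is the effective number of independent time windows. With exactly independent Gaussian windows, this is multi-instance separation by a halfspace.

We prove the prediction in that model, and we determine the next two terms. Put
$$\alpha_K=\log_2\Big(\tfrac e2\sqrt{\pi\ln K}\,\ln\ln K\Big).\tag{1}$$
Fix $\varepsilon>0$ and a sufficiently large $K$, and let $d\to\infty$. For $m$ Gaussian bags with fair labels, the following hold with probability tending to one.

- If $m\ge(\alpha_K+\varepsilon)d$, no ball separates the bags (Theorem 1).
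- If $m\le(\alpha_K-\varepsilon)d$, a halfspace, and hence a ball, separates them (Theorem 3).
- There are absolute constants $\alpha_-,\alpha_+>0$ such that a linear program finds a separator when $m\le\alpha_-d$ (Theorem 2), whereas stable training rules fail at every fixed ratio $m/d\ge\alpha_+$ (Theorem 4).

Thus larger bags raise the capacity without bound, but the part of it available to stable rules stays bounded.

The error in the capacity is additive. For comparison, in the negative spherical perceptron, another non-convex variant of Cover's problem, the bounds of [16] agree asymptotically up to a factor $1+o(1)$. We gain precision by counting the candidates generated by active instances, in the manner of [18], in both the upper and the lower bound.

## 2. Formulation of the problem

A sample $\Omega$ consists of $m$ objects $(X_j,Y_j)$. Each bag $X_j$ has $K$ instances with law $N(0,I_d)$, each label $Y_j$ is uniform on $\{-1,+1\}$, and all of these are independent. An instance inherits the label of its bag. A set *separates* $\Omega$ if it meets all positive bags and no negative bag. Balls and halfspaces are open. A halfspace is an increasing union of balls, so separation by a halfspace implies separation by a ball.

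Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Inequalities are asserted for large $K$, and for $d$ large in terms of $K$. The symbol $o_K(1)$ refers to $K\to\infty$. The symbol $o(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to $d\to\infty$ with $K$ fixed.

Let $\phi$ and $\Phi$ be the density and distribution function of a standard normal variable $g$, and let $\bar\Phi=1-\Phi$. For a unit vector $w$, the largest score $w\cdot x$ in a bag has distribution function $F=\Phi^K$. Define $\theta$ and $\Gamma$ by
$$F(\theta)=\tfrac12,\qquad \Gamma=F'(\theta).$$
From $\bar\Phi(t)\sim\phi(t)/t$ we get, as $K\to\infty$ and locally uniformly in $s$,
$$\theta\sim\sqrt{2\ln K},\qquad K\bar\Phi(\theta+s/\theta)\to e^{-s}\ln2,\qquad K\phi(\theta+s/\theta)/\theta\to e^{-s}\ln 2.\tag{2}$$
In particular $\Gamma\sim\theta\ln2/2$. Hence the function $\mathcal N(\alpha)=e\sqrt{2\pi}\,\Gamma\,\alpha\,2^{-\alpha}$ satisfies
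$$\mathcal N(\alpha_K+s)=2^{-s}+o_K(1)\qquad\text{for fixed }s.\tag{3}$$

**Lemma 1.** *For all real $h$ the following hold.*

(a) $K\phi(\theta-h)\le C\theta e^{\theta h}$ *and* $K\bar\Phi(\theta-h)\le Ce^{\theta h}$.

(b) $|F(\theta+h)-\frac12-\Gamma h|\le C\theta^2h^2e^{2\theta|h|}$ *and* $F(\theta-h)\le\frac12e^{-2\Gamma h}$.

(c) *If $x$ is a standard Gaussian vector and the unit vectors $w,w'$ make an angle $\beta$, then*
$$K\,\mathbb P\big(\min(w\cdot x,w'\cdot x)>\theta-1/\theta\big)\le Ce^{-c\theta^2\beta^2},\qquad K\,\mathbb P(w\cdot x\le\theta<w'\cdot x)\ge c\min(1,\theta\beta).$$

**Proof.** Part (a) follows from $\phi(\theta-h)\le\phi(\theta)e^{\theta h}$ and integration. It gives $|F''(\theta+h)|\le C\theta^2e^{2\theta|h|}$, and so the first half of (b). The second half expresses the concavity of $\ln F$.

For (c), recall that the derivative of a bivariate normal tail probability with respect to the correlation is the bivariate density [17]. For $t>0$ this yields
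$$\mathbb P(w\cdot x>t,\ w'\cdot x>t)=\frac{e^{-t^2/2}}{2\pi}\int_\beta^\pi e^{-\frac12t^2\tan^2(s/2)}\,ds.$$
The first bound follows from $\tan(s/2)\ge s/2$ and (2). The second probability is the same expression with $t=\theta$ and the integral taken over $[0,\beta]$. Its integrand is at least $c$ for $s\le1/\theta$. □

To treat balls linearly, put $\xi=(\|x\|^2-d)/\sqrt{2d}$ and $\hat x=(x,\xi)\in\mathbb R^{d+1}$. Every ball or halfspace equals $\{x:w\cdot\hat x>t\}$ for a unique unit vector $w$ and a unique real $t$. We call $w$ its *direction*.

**Lemma 2.** *An instance $x$ can be coupled with a standard Gaussian vector $z\in\mathbb R^{d+1}$ so that, with probability $1-o(1/d)$,*
$$w\cdot z=(1+o(1))\,w\cdot\hat x+o(1)\quad\text{uniformly over }\|w\|\le2.$$

**Proof.** Let $\chi$ be an independent copy of $\|x\|$, and let $\Phi_d$ be the distribution function of $\xi$. Put $a=\chi/\|x\|$, $\xi'=\Phi^{-1}(\Phi_d(\xi))$ and $z=(ax,\xi')$. Since $x/\|x\|$, $\|x\|$ and $\chi$ are independent, $z$ is standard Gaussian.

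By Cramér's theorem [4, Section XVI.7], both tails of $\xi$ are asymptotic to the normal tails, uniformly up to $\ln d$. So with probability $1-o(1/d)$ we have $|\xi|\le\ln d$, $|\xi'-\xi|=o(1)$ and $|a-1|\le d^{-1/3}$. Then $z-a\hat x=(0,\xi'-a\xi)$ has norm $o(1)$. □

## 3. A necessary condition for separability

**Theorem 1.** *For every $\varepsilon>0$ there is $K_0$ such that, if $K\ge K_0$ is fixed and $m\ge(\alpha_K+\varepsilon)d$, then w.h.p. no ball separates $\Omega$.*

**Proof.** Let $n=d+1$ and $\alpha=\alpha_K+\varepsilon/2$. After discarding bags, we may assume that each class has exactly $m/2$ bags and that $m/n\to\alpha$. Apply Lemma 2 independently to all instances.

*Reduction to candidates.* Since $mK/2\ge Cn$, the $\varepsilon$-net theorem [9] shows that w.h.p. every halfspace $\{w\cdot z>2\}$ with $\|w\|=1$ contains a negative instance. Suppose that this holds and that $\{w\cdot\hat x>t\}$ separates. Then $t>1$. For a suitable sequence $\kappa=o(1)$, the vector $v=w/t$ satisfies
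$$\max_{z\in X_j}v\cdot z\ge1-\kappa\ \ (Y_j=+1),\qquad \max_{z\in X_j}v\cdot z\le1+\kappa\ \ (Y_j=-1).\tag{4}$$
The solutions of (4) form a compact subset of the unit ball.

Fix a vector $a\ne0$, and let $v$ minimize $a\cdot v$ subject to (4). Keep from each positive bag one instance of highest score. Then $v$ solves the resulting linear program. Almost surely $a$ is not in the span of fewer than $n$ instances. By duality and Carathéodory's theorem, there are $n$ active instances $z_1,\dots,z_n$, with labels $y_1,\dots,y_n$ and no two in the same positive bag, such that:

1. $v\cdot z_i=b_i:=1-y_i\kappa$ for all $i$, and $\|v\|\le1$;
2. $a=\sum_i\lambda_iz_i$ with $y_i\lambda_i>0$ for all $i$;
3. every other instance lying in a negative bag, or in a bag with an active instance, has $v\cdot z\le1+\kappa$;
4. every positive bag without an active instance contains some $z$ with $v\cdot z\ge1-\kappa$.

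Call such a set of instances a *candidate*. We show that the expected number of candidates tends to zero.

*Counting candidates.* The active instances determine $v$. Given them, conditions 3 and 4 hold with probability at most $W(t)$, where $t=1/\|v\|$ and
$$W(t)=\max_{0\le k\le n}\Phi((1+\kappa)t)^{K(m/2+k)-n}\,\big(1-F((1-\kappa)t)\big)^{m/2-k}.$$
Here $k$ stands for the number of positive active instances.

For each sign vector $y$ there are at most $(mK/2)^n$ ordered choices of instances. Let $Z$ be the matrix with rows $z_i$. The Kac–Rice formula [1] for the equation $Zv=b$ states that, for $\Psi\ge0$,
$$\mathbb E\,\Psi(Z,Z^{-1}b)=\int\mathbb E\big[|\det Z|\,\Psi(Z,v)\,\big|\,Zv=b\big]\prod_i t\phi(b_it)\,dv .$$
Take an orthonormal frame beginning with $v/\|v\|$. The conditioned matrix is then $[\,tb\ \ G\,]$, where $G$ is a standard Gaussian $n\times(n-1)$ matrix. Thus
$$|\det Z|\le2t\sqrt{n\det G^\top G},\qquad \mathbb E\det G^\top G=n!.$$

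Condition 2 requires $G^\top\lambda$ to equal the component of $a$ orthogonal to $v$. For given $v$ and $G$, this confines $\lambda$ to a line that does not depend on $y$. A line meets at most $n+1$ open orthants, so at most $n+1$ sign vectors contribute.

In polar coordinates $dv=|S^{n-1}|\,t^{-n-1}dt$. The expected number of candidates is therefore at most
$$2(n+1)\sqrt n\;\frac{(mK/2)^n}{n!}\;|S^{n-1}|\sqrt{n!}\int_1^\infty\phi((1-\kappa)t)^n\,W(t)\,dt.\tag{5}$$

*Evaluation.* Stirling's formula gives $|S^{n-1}|\sqrt{n!}=(2\pi)^{n/2}e^{o(n)}$. The $n$th root of the integrand converges uniformly on bounded intervals, and large $t$ are negligible because $W\le1$. Writing $q=F(t)$, the upper limit of the $n$th root of (5) is at most
$$\mathcal N(\alpha)\,\sup_{t\ge1}\ \frac{K\phi(t)}{2\Gamma\Phi(t)}\,\big(4q(1-q)\big)^{\alpha/2}\max\Big(1,\frac q{1-q}\Big).\tag{6}$$

If $|q-\frac12|\le\alpha^{-1/3}$, then $\theta|t-\theta|=o_K(1)$ by (2). The expression under the supremum is then at most $1+o_K(1)$.

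For the remaining $t$ we use $K\phi(t)/\Phi(t)\le C\theta(1+\ln(1/q))$. For $t\ge\theta$ this follows by monotonicity. For $1\le t\le\theta$ it follows from $\phi(t)\le2t\bar\Phi(t)$ and $K\bar\Phi(t)\le\ln(1/q)$. The expression is thus at most
$$C\big(4q(1-q)\big)^{\alpha/2-1}\le Ce^{-c\alpha^{1/3}}.$$
By (3), the quantity (6) is at most $2^{-\varepsilon/2}+o_K(1)<1$. □

## 4. A polynomial algorithm for few bags

The next lemma is a standard consequence of Gordon's comparison theorem. It is used here and again in Section 5.

**Lemma 3.** *Let $s_1,\dots,s_N\in\mathbb R$ and $\rho>0$ satisfy $\sum_i\mathbb E(\rho g-s_i)_+^2\le\rho^2n/4$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$, $n\ge2$. With probability at least $1-e^{-cn}$ there is $u$ with $\|u\|\le\rho$ and $s_i+g_i\cdot u>0$ for all $i$.*

**Proof.** Let $G$ have rows $g_i$, and let $\lambda$ range over the nonnegative unit vectors. Put
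$$V=\min_\lambda\max_{\|u\|=\rho}\lambda\cdot(s+Gu).$$
Gordon's theorem [7] says that the expectation of this min–max does not increase when $\lambda\cdot Gu$ is replaced by $g'\cdot u+\rho\,g''\cdot\lambda$, where $g',g''$ are independent standard Gaussian vectors. Hence
$$\mathbb EV\ge\rho\,\mathbb E\|g'\|-\mathbb E\|(s+\rho g'')_-\|\ge\rho\big(\sqrt{n-1}-\sqrt n/2\big).$$
Since $V$ is a $\rho$-Lipschitz function of $G$, it is positive with probability at least $1-e^{-cn}$. In that case no hyperplane separates the convex set $\{s+Gu:\|u\|\le\rho\}$ from the open positive orthant, so the two meet. □

**Algorithm 1.**

1. In each positive bag select the instance with the largest first coordinate.
2. By linear programming, find $u\perp e_1$ such that $(e_1+u)\cdot x>\theta$ for the selected instances and $(e_1+u)\cdot x<\theta$ for all negative instances.

**Theorem 2.** *There are absolute constants $\alpha_->0$ and $K_0$ such that, if $K\ge K_0$ is fixed and $m\le\alpha_-d$, then w.h.p. Algorithm 1 finds a separating halfspace. Moreover, w.h.p. step 2 has a solution with $\|u\|\le1/(2\theta)$.*

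**Proof.** We may take $m=\lfloor\alpha_-d\rfloor$. Condition on the labels and first coordinates. Apply Lemma 3 with $\rho=1/(2\theta)$ and $s_i=Y_i(e_1\cdot x_i-\theta)$, where $i$ runs over the selected and the negative instances.

A positive bag contributes at most $C/\theta^2$ on average to the sum in the lemma, by the second half of Lemma 1(b). By Lemma 1(a), a negative bag contributes on average at most
$$\int_0^\infty2h\,\mathbb E\big[K\bar\Phi(\theta+h-\rho g)\big]\,dh\le C/\theta^2.$$
By the law of large numbers the sum is w.h.p. at most $Cm/\theta^2$. This is below $\rho^2(d-1)/4$ if $\alpha_-$ is small. □

## 5. Separability up to the capacity

**Theorem 3.** *For every $\varepsilon>0$ there is $K_0$ such that, if $K\ge K_0$ is fixed and $m\le(\alpha_K-\varepsilon)d$, then w.h.p. a halfspace separates $\Omega$.*

The proof occupies this section. We apply the second moment method to the set of unit vectors that have a separator nearby. We then raise the resulting probability by concentration, an idea of Frieze [5]. The last errors are repaired with coordinates held in reserve, in the spirit of Kim and Roche [12].

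Assume $\varepsilon\le1$ and put $\alpha=\alpha_K-\varepsilon/2$. Until the last paragraph of the proof we take $m=2\lfloor\alpha d/2\rfloor$ bags with fixed labels, half of each sign. Note that $c\theta\alpha\le2^\alpha\le C\theta\alpha$. Set
$$\sigma=\frac{\alpha^{-2}}\theta,\qquad D=\frac{\alpha^{-3/4}}\theta,\qquad R=\frac{\alpha^{-2/3}}\theta,\qquad S=\frac{\alpha^{2}}\theta,\qquad \zeta=e^{-\alpha^{5/4}},\qquad n=d-1.$$

### 5.1. Search space

For a unit vector $w\in\mathbb R^d$ let
$$P_w(R)=\{w+u:\ u\perp w,\ \|u\|\le R\},\qquad Q_w=\{x:\ w\cdot x>\theta-1/\theta\}.$$
Instances outside $Q_w$ hardly matter near $w$. For $v=w+u\in P_w(2R)$ we have
$$K\,\mathbb P(x\notin Q_w,\ v\cdot x>\theta-\sigma)\le\zeta.\tag{7}$$
Indeed, the event forces $u\cdot x\ge1/(2\theta)$ and $w\cdot x>\theta-\sigma-u\cdot x$. By Lemma 1(a), the left side of (7) is at most
$$C\,\mathbb E\big[e^{2\theta R|g|};\ 4\theta R|g|\ge1\big]\le Ce^{-c\alpha^{4/3}}.$$

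**Definition 1.** For a set $J$ of bag indices, $B_w(J)$ is the event that some $v\in P_w(R)$ satisfies
$$Y_j\Big(\max_{x\in X_j\cap Q_w}v\cdot x-\theta\Big)\ge\sigma\qquad(j\in J),\tag{8}$$
where $\max\emptyset=-\infty$. Its probability, which does not depend on $w$, is denoted by $p(J)$.

### 5.2. The probability of a local solution

**Lemma 4.** $p(\{1,\dots,m\})\ge(2^{\varepsilon/4}R)^d$.

**Proof.** Let $M_j$ be the highest $w$-score in $X_j$, and let $g_j$ be the component in $w^\perp$ of the instance attaining it. The $g_j$ are standard Gaussian and independent of all $w$-scores. Fix $a\in w^\perp\setminus\{0\}$ and consider the linear program
$$\min_{u\perp w}\ a\cdot u\quad\text{s.t.}\quad Y_j(M_j+g_j\cdot u-\theta)\ge\sigma\quad(j=1,\dots,m).$$
For a set $I$ of $n$ bags, let $u_I$ make the constraints in $I$ active. Let $E_I$ be the event that $u_I$ is feasible, $a$ lies in the cone spanned by $\{Y_jg_j:j\in I\}$, $\|u_I\|\le R$, and $v=w+u_I$ satisfies (8).

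Almost surely an optimal solution is unique and has exactly $n$ active constraints. The events $E_I$ are therefore disjoint up to null sets, and it suffices to bound their probabilities from below.

Let $G$ have rows $g_j$, $j\in I$. Change variables from $(M_j)_{j\in I}$ to $u=u_I$ through $M_j=\theta+Y_j\sigma-g_j\cdot u$. The Jacobian is $|\det G|$. We retain only the region where $\|u\|\le R$ and
$$|g_j\cdot u|\le\alpha^{1/3}\|u\|\qquad(j\in I).\tag{9}$$
In this region $\theta|M_j-\theta|=o_K(1)$ for $j\in I$. There are three contributions to estimate.

*Active bags.* We require the other $K-1$ instances to have $v\cdot x\le\theta-\sigma$. Together with the density of $M_j$ at the prescribed value $z$, this gives the factor
$$K\phi(z)\,\mathbb P(w\cdot x<z,\ v\cdot x\le\theta-\sigma)^{K-1}.$$
By Lemma 1(a),
$$K\,\mathbb P(w\cdot x<z,\ v\cdot x>\theta-\sigma)\le C\theta\,\mathbb E\big[(|z-\theta|+\sigma+R|g|)e^{\theta R|g|}\big]=o_K(1).$$
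So by (2) the factor is at least $(1-o_K(1))\Gamma$.

*Inactive bags.* A negative bag has all its $v$-scores below $\theta-\sigma$ with probability $F((\theta-\sigma)/\|v\|)$. In a positive bag, the top instance satisfies its constraint and lies in $Q_w$ with probability at least $1-\mathbb EF(\theta+\sigma-\|u\|g)-\zeta$. By Lemma 1(b) and $\mathbb Eg=0$, both probabilities are at least
$$\tfrac12-C(\theta\sigma+\theta^2R^2)\ge\tfrac12-C\alpha^{-4/3}.$$
The $m-n$ inactive bags therefore contribute at least $2^{-(m-n)}e^{-o_K(1)d}$.

*The determinant.* Changing the signs of rows of $G$ preserves $|\det G|$ and (9). Exactly one of the $2^n$ sign choices satisfies the cone condition, so that condition contributes $2^{-n}$. Now rotate $u$ onto the first axis. Then (9) restricts only the first column of $G$. Given that column, the mean of $|\det G|$ is its norm times $\mathbb E|\det G'|$, where $G'$ is a standard Gaussian matrix of order $n-1$. As $|\det G'|$ is a product of independent chi variables,
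$$\mathbb E\big[|\det G|;\ (9)\big]\ge(n/e)^{n/2}e^{-o_K(1)d}.$$

The ball $\|u\|\le R$ has volume $R^n(2\pi e/n)^{n/2}e^{o(d)}$, and there are $\binom mn\ge(e\alpha)^de^{-o_K(1)d}$ sets $I$. Multiplying,
$$\sum_I\mathbb P(E_I)\ge\big(R\,\mathcal N(\alpha)\big)^de^{-o_K(1)d}.$$
The lemma follows from (3). □

We next discard a few bags so that no group of bags has too much influence. Let $\Lambda=e^{\alpha^2}$, and choose $J$ to maximize $p(J)\Lambda^{|J|}$. Write $p=p(J)$, $m'=|J|$ and $B_w=B_w(J)$. Then
$$p(J\setminus J')\le\Lambda^{|J'|}p\quad\text{for all }J'\subseteq J.\tag{10}$$
Also $1\ge p\ge\Lambda^{m-m'}(2^{\varepsilon/4}R)^d$. Since $R\ge2^{-\alpha}$, it follows that
$$m-m'\le Cd/\alpha,\qquad p\ge(2^{\varepsilon/4}R)^d,\qquad p\ge2^{-m'}.\tag{11}$$
From now on only the bags in $J$ are considered.

### 5.3. Pairs of local solutions

**Lemma 5.** *With probability at least $e^{-8\zeta m}$ there is $v$ with $\|v\|\le2$ and $Y_j(\max_{x\in X_j}v\cdot x-\theta)\ge\sigma$ for all $j\in J$.*

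**Proof.** On $B_w$, let $v_w$ be the lexicographically least solution of (8) in $P_w(R)$. It depends only on the instances in $Q_w$. Let $A_w$ be the event that $B_w$ holds and every instance outside $Q_w$ has $v_w\cdot x\le\theta-\sigma$. On $A_w$ the vector $v_w$ has the required properties. Conditioning on the instances in $Q_w$ and using (7), we get $\mathbb P(A_w)\ge pe^{-3\zeta m}$.

Let $U=\int\mathbf 1_{A_w}\,dw$, where $dw$ is the uniform probability measure on the sphere. We prove that
$$\mathbb EU^2\le\mathbb E\iint\mathbf 1_{B_w}\mathbf 1_{B_{w'}}\,dw\,dw'\le3p^2e^{\zeta m}.\tag{12}$$
The lemma then follows from $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2$.

We cover the pairs $(w,w')$ by three cases. We use the fact that the unit vectors within distance $\delta<1$ of a point of norm at least one have measure at most $\delta^{d-1}$.

*Case 1: $\|v_w-v_{w'}\|\le D$.* Here $w'$ lies within $R+D$ of $v_w$, so these pairs contribute at most $p(R+D)^{d-1}$. As $D/R=o_K(1)$, this is at most $p^2$ by (11).

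*Case 2: $\|w-w'\|\ge S$.* Let $\mu$ and $\nu$ be the Gaussian measures of $Q_w$ and $Q_w\cap Q_{w'}$. Then $K\mu\le C$, and $K\nu\le Ce^{-c\alpha^4}$ by Lemma 1(c). Call a bag *bad* if it meets $Q_w\cap Q_{w'}$ or has more than $\sqrt K$ instances in $Q_w\cup Q_{w'}$. A bag is bad with probability $\delta\le Ce^{-c\alpha^4}$.

Consider the two lists of instances of one bag that lie in $Q_w$ and in $Q_{w'}$. On the event that the bag is not bad, lists of lengths $k$ and $l$ have joint density at most
$$\binom Kk\binom{K-k}l(1-2\mu+\nu)^{K-k-l}$$
with respect to Gaussian measure. The product of the two marginal densities is $\binom Kk\binom Kl(1-\mu)^{2K-k-l}$. The ratio is at most
$$\tau:=(1+2\nu)^K(1-\mu)^{-\sqrt K}\le1+Ce^{-c\alpha^4}.$$
Sum over the set $J'$ of bad bags, and drop their constraints. By (10),
$$\mathbb P(B_w\cap B_{w'})\le\sum_{J'\subseteq J}\delta^{|J'|}\tau^{m'-|J'|}\,p(J\setminus J')^2\le p^2(\tau+\Lambda^2\delta)^{m'}\le p^2e^{\zeta m}.$$

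*Case 3: $\|w-w'\|<S$ and $\|v_w-v_{w'}\|>D$.* Fix $w$ and $w'$. We claim that
$$\mathbb P\big(B_w\cap B_{w'},\ \|v_w-v_{w'}\|>D\big)\le2^{-m'}e^{-c\alpha^{1/4}d}.\tag{13}$$
Outside an event of probability $e^{-c\alpha^2d}$, all instances have norm at most $\alpha\sqrt d$, and at most $\alpha m$ of them lie in $Q_w\cup Q_{w'}$. That event is negligible in (13), so we exclude it.

Call $(v,v')\in P_w(2R)\times P_{w'}(2R)$ a *double solution* if $\|v-v'\|\ge D/2$ and $v,v'$ satisfy (8), for $w$ and $w'$ respectively, with $0$ in place of $\sigma$.

First we show that the event in (13) produces many double solutions. Let $h$ be Gaussian in $w^\perp$ with covariance $\rho^2I/n$, where $\rho=\sigma/\alpha^2$. By Šidák's inequality [21], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\mathbb P\big(|h\cdot x|\le\sigma\text{ for all instances }x\in Q_w\big)\ge(1-e^{-\alpha^2/8})^{\alpha m}\ge e^{-d}.$$
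Also $\mathbb P(\|h\|>D/4)\le e^{-2d}$, and the density of $h$ is at most $(n/(2\pi\rho^2))^{n/2}$. So the points $v_w+h$ for which $h$ lies in all these slabs and $\|h\|\le D/4$ fill a fraction at least $(c\rho/R)^d\ge\alpha^{-Cd}$ of $P_w(2R)$. The same holds for $w'$. Thus a fraction at least $\alpha^{-Cd}$ of all pairs are double solutions.

Next fix a pair with $\|v-v'\|\ge D/2$, and consider one bag. Restoring the instances outside $Q_w$ and $Q_{w'}$ changes the probability that it satisfies both constraints by at most $2\zeta$, by (7). Normalizing $v$ and $v'$ changes it by at most $C\theta^2R^2$, by Lemma 1(b).

The normalized vectors make an angle of at least $D/3$. By Lemma 1(c), the probability that both maxima are at most $\theta$ is at most $\frac12e^{-c\theta D}$. Both maxima have median $\theta$, so the probability that both exceed $\theta$ is the same. As $\theta^2R^2=\alpha^{-4/3}$ is much smaller than $\theta D=\alpha^{-3/4}$, the pair is a double solution with probability at most
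$$2^{-m'}(1-c\alpha^{-3/4})^{m'}.$$
Markov's inequality for the fraction of double solutions now gives (13).

The pairs in Case 3 therefore contribute at most $S^{d-1}2^{-m'}e^{-c\alpha^{1/4}d}\le R^d2^{-m'}$, which is at most $p^2$ by (11). This proves (12). □

### 5.4. Repairing an approximate solution

**Proof of Theorem 3.** View the bags in $J$ as one standard Gaussian vector. Let $\mathcal S$ be the closed set of its values described in Lemma 5. Gaussian concentration [13] gives
$$\mathbb P(\mathcal S)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal S)>t)\le e^{-t^2/4}.$$
So w.h.p. the data lie within distance $6\sqrt{\zeta m}$ of a point of $\mathcal S$.

Take the vector $v$ belonging to that point, and select in each positive bag the instance that has the highest $v$-score there. For the selected and the negative instances of the actual data, put $s_i=Y_i(v\cdot x_i-\theta)$. Then
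$$\sum_i(\sigma-s_i)_+^2\le144\,\zeta m.$$

Now give every instance $n'=\lceil d/\alpha^2\rceil$ further Gaussian coordinates, and let $\rho=\sigma/(4\theta)$. We have
$$\sum_i\mathbb E(\rho g-s_i)_+^2\le2mK\rho^2\,\mathbb E(g-4\theta)_+^2+288\,\zeta m\le\rho^2n'/4.$$
The last step uses $K\,\mathbb E(g-4\theta)_+^2\le1/K$, $\rho\ge e^{-C\alpha}$ and $\zeta=e^{-\alpha^{5/4}}$. By Lemma 3, w.h.p. there is $u\in\mathbb R^{n'}$ such that the halfspace $\{x:(v,u)\cdot x>\theta\}$ separates the bags in $J$.

Finally, given a large dimension $d^*$, take the largest $d$ with $d+n'\le d^*$ and ignore any remaining coordinates. By (11), $J$ has at least $(\alpha-o_K(1))d^*/2$ bags of each label. A sample of at most $(\alpha_K-\varepsilon)d^*$ bags with fair labels w.h.p. has fewer of each. Removing bags preserves separability, so the theorem follows. □

**Remark 1.** Theorems 1 and 3 apply both to balls and to halfspaces. In this model, allowing a finite radius changes the capacity by at most $o_K(1)$.

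## 6. Stable training rules

A *training rule* is a measurable map from samples to balls or halfspaces. Its running time is unrestricted. Write $w(\Omega)$ for the direction of its output. Let $\Omega_\eta$ be obtained from $\Omega$ by replacing each object, independently with probability $\eta$, by a fresh one.

**Definition 2.** For fixed $K$, a sequence of rules is *stable* if $\|w(\Omega)-w(\Omega_\eta)\|\to0$ in probability for some $\eta=\eta(d)$ with $\eta d\to\infty$.

The number of replaced bags may thus grow arbitrarily slowly.

**Theorem 4.** *There are absolute constants $\alpha_+$ and $K_0$ with the following property. Fix $K\ge K_0$ and $\alpha\ge\alpha_+$, and let $m=\lfloor\alpha d\rfloor$. There is $c'=c'(K,\alpha)>0$ such that, for all large $d$, all $\eta\in[1/d,1]$ and every training rule,*
$$\mathbb P\big(\text{the rule separates both }\Omega\text{ and }\Omega_\eta,\ \ \|w(\Omega)-w(\Omega_\eta)\|\le1/\theta\big)\le e^{-c'\eta d}.\tag{14}$$
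*In particular, a stable sequence of rules separates $\Omega$ with probability tending to zero.*

The proof is an overlap gap argument in the sense of Gamarnik and Sudan [6]. Tree-shaped obstructions, and the positivity argument in step 1, come from Huang and Sellke [10,11]. The smoothing in step 3 is the PAC-Bayesian device [14,15].

**Proof.** Let $\pi_0$ be the probability in (14), and put $n=d+1$.

*Step 1: a path of samples.* Let $\ell=\lceil1/\eta\rceil$, let $L$ be the least even integer with $L\ge\log_8(2\theta)+2$, and put $T=L\ell$. Repeated resampling gives a stationary reversible Markov chain $\Omega^0,\dots,\Omega^T$. Write $w^s=w(\Omega^s)$. Let $\mathcal E$ be the event that all $T$ consecutive pairs satisfy the condition in (14).

The transition operator restricted to such pairs is a self-adjoint operator $\mathcal P$. As $T$ is even, the spectral theorem and Jensen's inequality give
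$$\mathbb P(\mathcal E)=\langle1,\mathcal P^T1\rangle\ge\langle1,\mathcal P1\rangle^T=\pi_0^T.$$
Since $T\le2L/\eta$, it suffices to prove that $\mathbb P(\mathcal E)$ is exponentially small in $d$.

Outside an event of exponentially small probability, the following two properties hold.

(i) All instances that occur have $\|\hat x\|\le2\sqrt n$.

(ii) Whenever $l\ge1$ and $s\ge l\ell$, the sample $\Omega^s$ has at least $m/4$ bags of each label that were created after time $(l-1)\ell$.

For (ii), note that each position holds such a bag of a given label with probability at least $(1-1/e)/2>0.31$, independently of the other positions.

*Step 2: a tree of directions.* A *$0$-tree* rooted at $a$ is the point $a$. An *$h$-tree* rooted at $a$ is an $(h-1)$-tree rooted at $a$, followed by an $(h-1)$-tree rooted at a point $b$ with
$$8^h\le\theta\|a-b\|\le8^h+1.$$
We say that $b$ has *parent* $a$ and *level* $h$, and that points in different halves *split at level* $h$. An $h$-tree lies within $2\cdot8^h/\theta$ of its root. So points that split at level $h$ are at least $8^h/(2\theta)$ apart.

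Suppose a path with steps of length at most $1/\theta$ starts at $a$ and reaches distance $8^h/\theta$ from $a$. Then it contains an $h$-tree rooted at $a$. To see this, let $b$ be its first point at that distance or more, and apply induction to the path from $a$ to $b$ and to its reverse.

Assume $\mathcal E$, and for $1\le l\le L$ put
$$H_l=\big\lfloor\log_8\max\big(1,\ \theta\|w^{l\ell}-w^{(l-1)\ell}\|\big)\big\rfloor.$$
These integers lie in $[0,\log_8(2\theta)]$, so they cannot decrease strictly throughout. Choose $l$ with $H:=H_{l+1}\ge H_l$. Then there are times $s_1,\dots,s_N\ge l\ell$, where $N=2^H$, whose directions form an $H$-tree. Its root lies within $8^{H+1}/\theta$ of $w^{(l-1)\ell}$.

Each of these separators has a threshold $t$. If $t\ge\theta$, every positive bag has an instance with $w\cdot\hat x>\theta$; call this *type $+1$*. Otherwise no negative bag has such an instance; call this *type $-1$*. Some set $I\subseteq\{1,\dots,N\}$ of at least $N/2$ indices has a common type $y$.

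There are only polynomially many choices of $(l,H,s_1,\dots,s_N,I,y)$. We fix one and bound its probability. Condition on $\Omega^{(l-1)\ell}$, on all replacement times and on all labels, assuming (ii). The bags created after time $(l-1)\ell$ are still independent and Gaussian.

*Step 3: a statistic.* Put $\theta_\pm=\theta\pm1/(10\theta)$ and
$$\psi_{+1}(s)=\mathbf 1[s>\theta_-]-\frac{0.9}K,\qquad \psi_{-1}(s)=\tfrac12\mathbf 1[s>\theta_-]-\mathbf 1[s>\theta_+].$$
For $\mathbf v=(v_1,\dots,v_N)\in(\mathbb R^n)^N$ define
$$\Sigma(\mathbf v)=\sum_{i\in I}\ \sum_X\ \sum_{x\in X}\psi_y(v_i\cdot\hat x),$$
where $X$ runs over the bags of $\Omega^{s_i}$ that have label $y$ and were created after time $(l-1)\ell$.

Let $\mathcal G$ be the set of tuples $\mathbf v$ satisfying the following conditions:

- $\big|\|v_i\|-1\big|\le1/(100\theta^2)$ for all $i$;
- the root is within $8^{H+2}/\theta$ of $w^{(l-1)\ell}$;
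- each point of level $h$ is within $8^{h+2}/\theta$ of its parent;
- points that split at level $h$ are at least $8^h/(4\theta)$ apart.

With $\rho=1/(100\theta)$, put
$$\mathcal I=\Big(\frac n{2\pi\rho^2}\Big)^{nN/2}\int_{\mathcal G}e^{\lambda\Sigma(\mathbf v)}\,d\mathbf v,$$
where $\lambda\in(0,1]$ is an absolute constant chosen in step 4.

Suppose the fixed configuration occurs and (i) holds. Let $v_i=w^{s_i}+h_i$, with independent $h_i\sim N(0,\rho^2I/n)$. Each score receives normal noise of standard deviation at most $1/(50\theta)$. A score above $\theta$ then stays above $\theta_-$ with probability at least $\Phi(5)>0.9$. A score at most $\theta$ is at most half as likely to exceed $\theta_+$ as to exceed $\theta_-$, because $\bar\Phi(s+5)\le\frac12\bar\Phi(s)$ for $s\ge0$.

For either type, therefore, $\mathbb E_h\Sigma(\mathbf v)\ge0$. Moreover $\mathbb P_h(\mathbf v\in\mathcal G)=1-o(1)$ and $|\Sigma|\le NmK$. The prefactor in $\mathcal I$ is the maximal density of $\mathbf v$. Jensen's inequality thus gives
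$$\mathcal I\ge\mathbb E_h\big[\mathbf 1_{\mathcal G}\,e^{\lambda\Sigma}\big]\ge e^{-o(d)}.\tag{15}$$

*Step 4: the mean of $\mathcal I$.* Fix $\mathbf v\in\mathcal G$. By Lemma 2, the scores of $\hat x$ may be treated as jointly Gaussian, with errors $o(1)$ in all probabilities below, uniformly in $\mathbf v$. By (2),
$$K\,\mathbb E\psi_y(v_i\cdot\hat x)\le-0.1,$$
since $e^{0.11}\ln2<0.78$ and $e^{-0.11}\ln2>0.62$.

Consider a bag that enters $\Sigma$ for the indices in $I'\subseteq I$. For an instance $x$, let $k(x)$ be the number of $i\in I'$ with $v_i\cdot\hat x>\theta_-$. Suppose $i$ is one of these indices, and $h$ is the highest level at which another of them splits from $i$. Then $k(x)\le2^h$. Fewer than $2^h$ indices split from $i$ at level $h$, so Lemma 1(c) yields
$$K\,\mathbb E\big[k(x)^2e^{k(x)}\big]\le C|I'|\Big(1+\sum_{h\ge1}4^he^{2^h}e^{-c64^h}\Big)\le C|I'|.$$
Apply $e^s\le1+s+s^2e^{|s|}$ to the indicator terms of $\sum_{i\in I'}\lambda\psi_y(v_i\cdot\hat x)$. The $K$ independent instances of the bag then contribute to $\mathbb Ee^{\lambda\Sigma}$ a factor at most
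$$\exp\big((-0.1\lambda+C\lambda^2)|I'|\big)\le e^{-c|I'|},$$
provided $\lambda$ is a small enough constant. By (ii), the sizes $|I'|$ add up to at least $Nm/8$. Hence $\mathbb Ee^{\lambda\Sigma(\mathbf v)}\le e^{-cNm}$.

A ball of radius $8^{h+2}/\theta$ has volume at most $(2\pi\rho^2/n)^{n/2}(C8^h)^n$. There are $2^{H-h}$ points of level $h$, and $H+\sum_hh2^{H-h}\le3N$. Therefore
$$\mathbb E\,\mathcal I\le e^{CNd-cNm}.$$
For $\alpha_+$ large this is at most $e^{-2d}$. By (15) and Markov's inequality, the fixed configuration occurs together with (i) with probability at most $e^{-d}$. A union bound completes the proof of (14).

Finally, the resampling operator is positive semidefinite. A rule with success probability $q$ therefore separates both samples with probability at least $q^2$. For a stable sequence of rules, (14) gives $q^2\le e^{-c'\eta d}+o(1)\to0$. □

**Remark 2.** Inequality (14) also holds for randomized rules, provided both runs use the same seed. It fails when $m\le\alpha_-d$, because the solutions with $\|u\|\le1/(2\theta)$ in Theorem 2 have directions within $1/\theta$ of each other. The condition $\alpha\ge\alpha_+$ for (14) is thus necessary up to an absolute factor.

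**Remark 3.** Theorem 4 restricts stable rules only. It does not exclude all polynomial algorithms, and we do not claim that the variable neighborhood search of [18] is stable. Also, formula (1) is asymptotic in $K$ and our error terms decay slowly, so it should not be read as a numerical value for small bags. The capacity at a given $K\ge2$, and that of the rule with several balls in [18], remain to be determined.
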